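# Tight Limits of Stable Inductive Gradient Adjustment for Sobolev Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive Gradient Adjustment (IGA) counters spectral bias in implicit neural representations. It cuts $N$ pixels into $n$ patches, matches pixels across patches, and applies one shared $n\times n$ matrix to every matched tuple of residuals. We determine how much an update of this form can gain. We work in the linear dynamics model on a $d$-dimensional grid, with fixed cubic patches of side at least two and individually stable steps. The tangent kernel has the Sobolev space $H^{\alpha/2}$ as its reproducing kernel Hilbert space, where $\alpha>d$ and $\alpha\ge2$. Over all adaptively chosen matrices and matchings, the best worst-case speed-up over gradient descent is
$$\Theta\big(\min\{n^{\alpha/d},\,(nN)^{1/d}\}\big)$$
for the parameter error, and the same up to a factor $\log N$ for the mean squared error. The fixed matching of the original method gains only $O(1)$, and uniformly random matchings gain only $O(n^{2/d})$. The optimum is attained by permuting each patch with one of $4d+1$ explicit permutations.

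## 1. Introduction

Implicit neural representations (INRs) store a signal in the weights of a coordinate network. They learn fine detail slowly, because high frequencies correspond to small eigenvalues of the neural tangent kernel (NTK; Jacot et al., 2018). Balancing the leading eigenvalues permits larger steps (Geifman et al., 2024), but the kernel matrix of an image is too large to decompose.

Shi et al. (2025) proposed IGA to avoid this cost. They sample one pixel from each of $n$ patches, balance the spectrum of the sampled kernel, and reuse the resulting matrix on all other pixels. If the kernel decays like $|\xi|^{-\alpha}$ in frequency, a regularly sampled kernel has condition number of order $n^{\alpha/d}$. We call this the *nominal* speed-up, since it is what balancing achieves on the samples.

However, it is unclear how much of it reaches the full signal. Theorem 3.2 of Shi et al. bounds the error of predicting one unadjusted step from the samples, and does not count iterations. Their method also leaves three choices open to improvement: the shared matrix, the groups, and the *matching* that decides which pixels of different groups are adjusted together.

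In this paper we find the limit of such improvements for linear dynamics with a Sobolev kernel, fixed groups and stable steps. Our contributions are the following.

- We prove that no sequence of matrices and matchings on cubic patches gains more than $O(\min\{n^{\alpha/d},(nN)^{1/d}\})$ in the worst case. For $\alpha>2$ and large $n$, the second bound holds for all equal-sized groups whose diameter is comparable to a patch.
- We attain the bound with a matrix of the original form and a new random matching. For ReLU kernels on images, the nominal speed-up is attainable exactly when the number of patches is at most of the order of the number of pixels per patch.
- We show that the fixed and the uniformly random matchings can be polynomially worse than optimal. We also find the optimal iteration count with momentum, for i.i.d. symmetric steps.

## 2. Related Work

**Spectral bias and gradient adjustment.** Ma and Belkin (2017) balance the top eigenvalues of kernel machines, and Geifman et al. (2024) do so for wide networks. Their preconditioners do not share a matrix across tuples of points. Hidekel and Raviv (2026) replace IGA by a Fourier filter and report faster training. That filter is outside the class studied here, and their comparison with IGA is empirical. We know of no earlier iteration lower bound for IGA.

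**Repartitioning and aggregation.** An IGA step is a block-diagonal preconditioner with equal blocks. Tu et al. (2017) and Mendler-Dünner and Lucchi (2020) show that redrawing blocks at random can be much faster than fixing them. We take the idea of redrawing from them, and Proposition 3.4 uses block indicators as in their examples. In those works each block has its own matrix. Sharing the matrix creates the obstruction studied here and makes uniform redrawing suboptimal. Our hard signal comes from a piecewise constant function. The high energy of such functions is a classical difficulty in aggregation multigrid (Vaněk et al., 1996).

## 3. Method

We first fix the model and the class of updates. We then give the optimal update and state the bounds.

### 3.1 Connecting the kernel with training dynamics

Let $M,P\ge2$ be integers and $L=MP$. The pixels are $x\in\{0,\dots,L-1\}^d$, and the network receives $x/L$. There are $N=L^d$ pixels, in $n=M^d$ cubic patches of $p=P^d$ pixels each.

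Let $K$ be the NTK Gram matrix divided by $N$. Let $\Phi$ be the reproducing kernel of $H^{\alpha/2}(\mathbb R^d)$, with Fourier transform $(1+|\xi|^2)^{-\alpha/2}$, and put $\Gamma_L=L^{-d}[\Phi((x-y)/L)]_{x,y}$. Throughout we assume
$$c_0\Gamma_L\preceq K\preceq C_0\Gamma_L,\qquad \alpha>d,\quad\alpha\ge2.\tag{1}$$
This holds, with positive constants independent of $L$, whenever the kernel's Hilbert space on $[0,1]^d$ is $H^{\alpha/2}$ with an equivalent norm. The kernel need not be stationary.

Multiplying the residual $r_t$ by a matrix $B_t$ before backpropagation gives the linear dynamics
$$r_{t+1}=r_t-KB_tr_t.\tag{2}$$
The learning rate is part of $B_t$, and every $r_0$ arises from some target signal. Write $\|u\|_A^2=u^\top Au$. We measure the Euclidean error $\|r\|$ and the *parameter error* $\|r\|_{K^{-1}}$. The latter is proportional to the distance to the nearest interpolating parameters of the linear model.

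The condition number of $K$ is of order $L^\alpha$ (Lemma A.1). Plain gradient descent therefore needs order $L^\alpha$ steps to halve either error in the worst case.

### 3.2 Inductive Gradient Adjustment with Re-matching

Writing $x=Pj+a$ identifies $\mathbb R^N$ with $\mathbb R^n\otimes\mathbb R^p$. An *IGA step* is a matrix
$$B=\Pi^\top(S\otimes I_p)\Pi,\tag{3}$$
where $S$ is any real $n\times n$ matrix and the matching $\Pi$ permutes the pixels inside each group. Equation (4) of Shi et al. is the case $\Pi=I$. The same definition applies to any partition into $n$ groups of $p$ pixels, after ordering each group.

Fix $\gamma\in[1,2)$. A step is *stable* if
$$\|Bw\|_K^2\le\gamma\,w^\top Bw\quad\text{for all }w.\tag{4}$$
For symmetric $S$, this is the usual learning-rate condition that the eigenvalues of $KB$ lie in $[0,\gamma]$.

Define
$$G=\min\{M^\alpha,ML\}=\min\{n^{\alpha/d},(nN)^{1/d}\},\qquad T_*=L^\alpha/G.$$

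> **Algorithm 1: Re-matched IGA**
>
> 1. Take the patch corners $X_e=P\{0,\dots,M-1\}^d$ and decompose $K_e=p\,K[X_e,X_e]=\sum_i\lambda_iv_iv_i^\top$.
> 2. Set $S=\sum_i\min\{1/\lambda_i,G\}\,v_iv_i^\top$.
> 3. At each step, form $\Pi_t$ by drawing, independently for each patch, a uniform element of the list in Section 3.4.
> 4. Update with $B_t=\eta\,\Pi_t^\top(S\otimes I_p)\Pi_t$.

Up to scale, step 2 is the eigenvalue balancing of Shi et al., applied at level $1/G$.

### 3.3 Theoretical Analysis

The constants in $\lesssim$, $\gtrsim$, $\asymp$, and those named $c,\eta,M_0$, depend only on $d,\alpha,c_0,C_0,\gamma$, and on $R$ where it appears. All proofs are in Appendix A.

**Theorem 3.1 (lower bound).** *Assume (1).*

*(i) For cubic patches, there is an $r_0\ne0$ such that every sequence of stable IGA steps with $\|r_T\|\le\frac12\|r_0\|$ has $T\gtrsim T_*$.*

*(ii) Let $\alpha>2$, let $R\ge1$ be an integer, and let $M\ge M_0$. Fix any partition into groups of $p$ pixels and $\ell_\infty$-diameter at most $RP$. Then the same conclusion holds with $T\gtrsim L^\alpha/(ML)$.*

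*Both parts also hold for the parameter error.*

The signal is fixed before the steps are chosen. The theorem therefore covers rules that inspect the residual, such as largest-residual sampling. Shi et al. suggest clustering or segmentation as a source of better groups. Part (ii) shows that this cannot remove the barrier while the groups remain fixed, local and of equal size.

The obstruction is that averaging over groups commutes with every IGA step. No step can then act more strongly on a staircase than on the ramp it averages. Stability limits the action on the smooth ramp, while the jumps of the staircase are expensive to fit.

**Theorem 3.2 (matching upper bound).** *Assume (1). For a suitable constant $\eta$, every step of Algorithm 1 is stable, and for every $r_0$,*
$$\mathbb E\|r_t\|_{K^{-1}}^2\le(1-c/T_*)^t\,\|r_0\|_{K^{-1}}^2.$$
*Hence, for $0<\varepsilon<1$, $O(T_*\log(N/\varepsilon))$ steps give $\mathbb E\|r_t\|^2\le\varepsilon\|r_0\|^2$.*

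Next consider momentum methods of the form
$$r_{t+1}=r_t-K\sum_{s\le t}h_{t,s}B_sr_s,\qquad |h_{t,s}|\le2,\tag{5}$$
with deterministic weights. These include heavy-ball and Nesterov momentum with coefficients in $[0,1]$.

**Theorem 3.3 (momentum).** *Assume (1) and cubic patches. For every law of i.i.d. symmetric stable IGA steps, there is an $r_0\neq0$ such that (5) has $\mathbb E\|r_t\|>\frac12\|r_0\|$, in either norm, for all $t\le c\sqrt{T_*}$. Conversely, the steps of Algorithm 1 with suitable weights give*
$$\mathbb E\|r_t\|_{K^{-1}}^2\le4\big(1-c/\sqrt{T_*}\big)^t\|r_0\|_{K^{-1}}^2.$$

Finally, we bound what the two obvious matchings can achieve.

**Proposition 3.4.** *Assume (1), cubic patches, dynamics (2) and almost surely stable steps. Let $T$ be the first time the error is halved, in either norm.*

*(i) For each fixed matching, some $r_0$ forces $T\gtrsim L^\alpha$, whatever the matrices $S_t$.*

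*(ii) Suppose each $S_t$ is symmetric and chosen from the past, after which $\Pi_t$ is drawn uniformly and independently. Then some $r_0$ forces $\mathbb ET\gtrsim L^\alpha/M^2$.*

### 3.4 Implementation Details

**The permutations.** Let $\ell$ be the power of two with $\sqrt P\le\ell<2\sqrt P$. Form a tree on $\{0,\dots,P-1\}$, rooted at $0$, in which $a\ge1$ has parent
$$\phi(a)=\begin{cases}\lfloor a/2\rfloor,&a<2\ell,\\ a-\ell,&a\ge2\ell.\end{cases}$$
Its degrees are at most three, so it has a proper edge colouring with three colours. For $m=1,2,3$, let $\sigma_m$ swap the endpoints of every edge of colour $m$. Let $\sigma_0(a)=a+1\bmod P$.

The list in Algorithm 1 consists of the identity and the $4d$ maps that apply one $\sigma_m$ to one coordinate of the patch. A uniform shuffle moves pixels by a distance of order $P$, which destabilizes large steps. The tree moves them by only $O(\sqrt P)$, yet it ties the border of a patch to its interior.

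**Cost.** Re-matching adds $O(N)$ index operations to an IGA step.

## 4. Analysis on ReLU Networks

Consider an infinitely wide ReLU network with at least two hidden layers and a bias in the first layer only. This is a bias-free network on the input $\tilde z=(z,1)$. On the sphere $\mathbb S^d$, its NTK has Hilbert space $H^{(d+1)/2}(\mathbb S^d)$, with an equivalent norm (Bietti and Bach, 2021; Chen and Xu, 2021; see also Haas et al., 2023).

The kernel is homogeneous of degree one in each argument, and $z\mapsto\tilde z/|\tilde z|$ is a diffeomorphism onto an open hemisphere. So its Hilbert space on the cube is $H^{(d+1)/2}$, and (1) holds with $\alpha=d+1$. The worst-case speed-ups in parameter error, without momentum, are as follows.

| Signal | Nominal | Fixed matching | Uniform matching | Optimal |
|---|---|---|---|---|
| 1D | $n^2$ | $\Theta(1)$ | $O(n^2)$ | $\Theta(n^2)$ |
| 2D | $n^{3/2}$ | $\Theta(1)$ | $O(n)$ | $\Theta(n\min\{n,p\}^{1/2})$ |
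| 3D | $n^{4/3}$ | $\Theta(1)$ | $O(n^{2/3})$ | $\Theta(n^{2/3}\min\{n^2,p\}^{1/3})$ |

For images, the nominal speed-up is thus attainable exactly when $n\lesssim p$. Even the mildest sharing is costly. Without grouping, $B=K^{-1}$ fits an image in one stable step. With $2\times2$ patches, some images need order $\sqrt N$ stable steps.

## 5. Conclusion

For Sobolev kernels and fixed cubic patches, the best worst-case speed-up of stable IGA is of order $\min\{n^{\alpha/d},(nN)^{1/d}\}$. The original form of the matrix suffices to reach it, once the matching is varied suitably. Our results concern the linear dynamics model and worst-case signals, so they do not conflict with the gains Shi et al. observe on natural images. They do not cover Adam, feature learning, individually unstable steps or groups that change during training. We report no experiments.

## References

- Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
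- Chen, L. and Xu, S. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- Diaconis, P. and Stroock, D. Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab., 1991.
- Geifman, A., Barzilai, D., Basri, R., and Galun, M. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. TMLR, 2024.
- Gower, R., Hanzely, F., Richtárik, P., and Stich, S. Accelerated stochastic matrix inversion. NeurIPS, 2018.
- Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
- Hidekel, I. N. and Raviv, D. Fast INR training by NTK preconditioning without the NTK. arXiv:2612.31098, 2026.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel. NeurIPS, 2018.
- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., and Sidford, A. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
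- Ma, S. and Belkin, M. Diving into the shallows. NeurIPS, 2017.
- Mendler-Dünner, C. and Lucchi, A. Randomized block-diagonal preconditioning for parallel learning. ICML, 2020.
- Shi, K., Chen, H., Zhang, L., and Gu, S. Inductive gradient adjustment for spectral bias in implicit neural representations. ICML, 2025. arXiv:2410.13271.
- Tu, S., Venkataraman, S., Wilson, A., Gittens, A., Jordan, M., and Recht, B. Breaking locality accelerates block Gauss–Seidel. ICML, 2017.
- Vaněk, P., Mandel, J., and Brezina, M. Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems. Computing, 1996.

# Appendix

Section A.1 sets up notation, Section A.2 proves five lemmas, and Sections A.3–A.6 prove the results of Section 3.3.

## A. Theoretical Analysis

### A.1 Analysis framework

Let $k=\lceil\alpha\rceil\ge2$, and let $D_i$ be the forward difference along axis $i$. Write
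$$\|Du\|^2=\sum_i\|D_iu\|^2,\qquad\|D^ku\|^2=\sum_i\|D_i^ku\|^2,\qquad\|u\|_*^2=\|u\|^2+L^2\|Du\|^2,$$
counting only differences that fit in the grid. Let $Q$ be the orthogonal projection that averages over each group. Put
$$\Lambda(u)=\lambda_{\min}(K)\|K^{-1}u\|^2\le\|u\|_{K^{-1}}^2.$$

If $A_0$ is a principal submatrix of an invertible positive operator $A$, the Schur complement formula gives
$$\|u\|_{A_0^{-1}}^2=\min\{\|U\|_{A^{-1}}^2:U\text{ extends }u\}.\tag{6}$$

Rescaling the Fourier integral for $\Phi$ shows that $\Gamma_L$ is a principal submatrix of the convolution on $\ell^2(\mathbb Z^d)$ with symbol
$$\sum_{j\in\mathbb Z^d}(1+L^2|\theta+2\pi j|^2)^{-\alpha/2}\asymp\omega^{-\alpha},\qquad\omega=1+L|\theta|,\quad\theta\in[-\pi,\pi]^d.$$
The comparison uses $\alpha>d$. With normalized integrals over $[-\pi,\pi]^d$, and $u$ extended by zero in the first formula, (1) and (6) give
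$$\|u\|_K^2\asymp\int\omega^{-\alpha}|\hat u|^2,\qquad\|u\|_{K^{-1}}^2\asymp\min_{U\text{ extends }u}\int\omega^\alpha|\hat U|^2.\tag{7}$$

### A.2 Basic Lemmas

**Lemma A.1 (kernel estimates).**

(a) $\|u\|_*^2+L^\alpha\|D^ku\|^2\lesssim\|u\|_{K^{-1}}^2\lesssim L^{\alpha-2}\|u\|_*^2$.

(b) *For $f=\mathbf 1$ and $f=x_i/L$, we have $\|f\|_{K^{-1}}^2\lesssim N$.*

(c) *$\lambda_{\max}(K)\asymp1$ and $\lambda_{\min}(K)\asymp L^{-\alpha}$.*

(d) *If $\alpha>2$ and $\|u\|_*\lesssim L\|D^ku\|$, then $\Lambda(u)\gtrsim L^{\alpha-2}\|u\|_*^2$.*

(e) *For cubic patches, let $Ez=z\otimes\mathbf 1_p/\sqrt p$. Then $\|Ez\|_K^2\gtrsim M^{-\alpha}\|z\|^2$.*

*Proof.* (a) The first inequality follows from (7), since $1+L^2|\theta|^2+L^\alpha|\theta|^{2k}\lesssim\omega^\alpha$.

For the second, extend $u$ by repeated even reflection. Multiply by a $(1/L)$-Lipschitz cutoff that equals one on the grid and vanishes at distance $L$ from it. The resulting extension satisfies
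$$\int\omega^2|\hat U|^2\lesssim\|u\|_*^2.\tag{8}$$
Now use $\omega^\alpha\lesssim L^{\alpha-2}\omega^2$.

(b) Write $f(x)=F(x/L)$ with a fixed $F\in C_c^\infty(\mathbb R^d)$. The quantity $N^{-1}f^\top\Gamma_L^{-1}f$ is the least squared $H^{\alpha/2}$ norm of an interpolant of $f$, so it is at most that of $F$.

(c) Part (a) gives $I\lesssim K^{-1}\lesssim L^\alpha I$. The first bound is sharp at $\mathbf 1$, by (b). If $L>k$, the second is sharp at the indicator of a corner pixel, by (a). If $L\le k$, then $L^\alpha\asymp1$.

(d) By (a) and the hypothesis, $\|u\|_{K^{-1}}^2\gtrsim L^{\alpha-2}\|u\|_*^2$. Split the extension in (8) into the frequencies with $\omega\le\delta L$ and the rest. Restricting to the grid gives $u=u'+u''$, where
$$\|u'\|_{K^{-1}}^2\lesssim(\delta L)^{\alpha-2}\|u\|_*^2,\qquad\|u''\|\lesssim(\delta L)^{-1}\|u\|_*.$$
Since $\alpha>2$, a small constant $\delta$ gives $\|u'\|_{K^{-1}}\le\frac12\|u\|_{K^{-1}}$. Then
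$$\tfrac12\|u\|_{K^{-1}}^2\le u''^\top K^{-1}u\le\|u''\|\,\|K^{-1}u\|.$$
Thus $\|K^{-1}u\|\gtrsim L^{\alpha-1}\|u\|_*$, and (c) gives the claim.

(e) We have $\widehat{Ez}(\theta)=p^{-1/2}\hat z(P\theta)\prod_i\sum_{a=0}^{P-1}e^{-\mathrm ia\theta_i}$. Where $|\theta|_\infty\le\pi/P$, each sum has modulus at least $2P/\pi$, and $\omega\lesssim M$. The integral of $|\hat z(P\theta)|^2$ over this region is $\|z\|^2/p$. Apply (7). ∎

**Lemma A.2 (few values force roughness).** *Let $b\ge2$ and $L\ge bk$. If $u$ takes at most $b$ values on every axis-parallel run of $bk$ consecutive pixels, then $\|Du\|\le C_{b,k}\|D^ku\|$.*

*Proof.* In each run, some value occurs at $k$ positions. Consider the space of sequences of length $bk$ whose values at these positions are equal. If such a sequence has vanishing $k$-th differences, it is a polynomial of degree below $k$ with $k$ equal values, hence constant. On this finite-dimensional space, the first differences are therefore bounded by a constant times the $k$-th differences.

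There are finitely many choices of positions, so one constant serves for all. Sum over runs: every edge lies in some run, and every $k$-th difference lies in at most $bk$ runs. ∎

**Lemma A.3 (every local grouping has a rough staircase).** *Under the hypotheses of Theorem 3.1(ii), there is an axis $i$ such that $u=Q(x_i/L)$ satisfies*
$$NP\lesssim\|u\|_*^2\lesssim L^2\|D^ku\|^2.$$

*Proof.* Let $q_i=Qx_i$, so that $q(x)$ is the centroid of the group of $x$. Then $|q(x)-x|_\infty\le RP$. We claim that
$$NP\lesssim\sum_i\|Dq_i\|^2\lesssim\sum_i\|D^kq_i\|^2.\tag{9}$$
The groups meeting a set of diameter at most $(2R+1)P$ lie in a cube with $(4R+2)P$ pixels per side. So there are at most $b=(4R+2)^d$ of them.

*First inequality.* Along a segment of $(2R+1)P$ edges in direction 1, the function $q_1$ rises by at least $P$ and takes at most $b$ values. Some edge therefore has a jump of at least $P/b$. For $M\ge M_0$ there are $\gtrsim N/P$ edge-disjoint such segments. Their squared jumps sum to $\gtrsim NP$.

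*Second inequality when $P\ge bk$.* A run of $bk$ pixels meets at most $b$ groups, so Lemma A.2 applies.

*Second inequality when $P<bk$.* Now $P$ is bounded. Each first difference of $q_i$ is at most $2RP+1$ in absolute value, so it suffices to show $\sum_i\|D^kq_i\|^2\gtrsim N$.

Take a cube of radius $kW$ inside the grid, centred at a pixel $z$, where $W\ge Rbk$ is a large integer constant. Suppose all axis-parallel $k$-th differences of $q$ vanish in this cube. Then $g(x)=q(x)-x$ agrees there with a polynomial map of degree below $k$ in each variable.

The map $y\mapsto g(z+Wy)$ is bounded by $RP$ on $\{0,\dots,k-1\}^d$. By Lagrange interpolation, it is $C_{k,d}RP$-Lipschitz on $[-1,1]^d$. For another pixel $z'$ in the group of $z$, this gives
$$|g(z')-g(z)|_\infty\le C_{k,d}(RP)^2/W<1.$$
But $q(z')=q(z)$, so the left side equals $|z-z'|_\infty\ge1$, a contradiction.

Each such cube thus contains a nonzero $k$-th difference. It has size at least $1/p\gtrsim1$, because $pq$ is integer valued. There are $\gtrsim N$ disjoint such cubes, which proves (9).

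Finally, choose $i$ to maximize $\|D^kq_i\|$ and put $u=q_i/L$. By (9),
$$NP\lesssim\|D^kq_i\|^2\lesssim\|Dq_i\|^2\le\|u\|_*^2\le N+\|Dq_i\|^2\lesssim\|D^kq_i\|^2=L^2\|D^ku\|^2.\qquad∎$$

**Lemma A.4 (slow directions).** *Let $u\ne0$. Suppose the steps in (2) are stable and satisfy*
$$(u^\top B_tw)^2\le\beta_t\,w^\top B_tw\quad\text{for all }w,\tag{10}$$
*with $\beta_t\ge0$. Suppose that either $r_0=K^{-1}u$ and $\|r_T\|\le\frac12\|r_0\|$, or $r_0=u$ and $\|r_T\|_{K^{-1}}\le\frac12\|r_0\|_{K^{-1}}$. Then*
$$\sum_{t<T}\beta_t\ge\frac{2-\gamma}4\Lambda(u).$$

*Proof.* By (4),
$$\|r_{t+1}\|_{K^{-1}}^2=\|r_t\|_{K^{-1}}^2-2r_t^\top B_tr_t+\|B_tr_t\|_K^2\le\|r_t\|_{K^{-1}}^2-(2-\gamma)\,r_t^\top B_tr_t.\tag{11}$$
Summing (11), and using (10) and Cauchy–Schwarz,
$$\big(u^\top K^{-1}(r_0-r_T)\big)^2=\Big(\sum_{t<T}u^\top B_tr_t\Big)^2\le\frac{\|r_0\|_{K^{-1}}^2}{2-\gamma}\sum_{t<T}\beta_t.$$
In the first case, the left side is at least $\|r_0\|^4/4$, and $\|r_0\|_{K^{-1}}^2\le\|r_0\|^2/\lambda_{\min}(K)$. In the second, it is at least $\|u\|_{K^{-1}}^4/4$. Both give the claim. ∎

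The last lemma uses the path method of Diaconis and Stroock (1991). For $w\in\mathbb R^P$ with mean $\bar w$, define
$$\mathcal V(w)=\sum_{m=0}^3\|w\circ\sigma_m-w\|^2=\|Dw\|^2+(w_{P-1}-w_0)^2+2\sum_{a\ge1}(w_a-w_{\phi(a)})^2.$$

**Lemma A.5 (tree inequality).**
$$\|Dw\|^2+(w_0-\bar w)^2+(w_{P-1}-\bar w)^2\lesssim\mathcal V(w)\le9P\|Dw\|^2.$$

*Proof.* Tree edges have length at most $\ell$, and at most $\ell$ of them pass over any unit edge. By Cauchy–Schwarz, the sum over tree edges is at most $\ell^2\|Dw\|^2\le4P\|Dw\|^2$. Also $(w_{P-1}-w_0)^2\le(P-1)\|Dw\|^2$. This proves the upper bound.

Let $n_a$ be the size of the subtree rooted at $a$. For $a\ge\ell$, this subtree is a chain of stride $\ell$, so $n_a\le P/\ell$. For $1\le a<\ell$, it has at most $2\ell/a$ vertices below $\ell$ and at most $2\ell/a$ vertices in $[\ell,2\ell)$. Hence $n_a\le(2\ell/a)(1+P/\ell)\le6P/a$, and
$$\sum_{a\ge1}(n_a/P)^2\le36\sum_{a\ge1}a^{-2}+P/\ell^2\lesssim1.$$
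Summing along paths to the root gives $\bar w-w_0=\sum_{a\ge1}(n_a/P)(w_a-w_{\phi(a)})$. Cauchy–Schwarz then yields $(w_0-\bar w)^2\lesssim\mathcal V(w)$. The other endpoint follows from $(w_{P-1}-w_0)^2\le\mathcal V(w)$. ∎

### A.3 Proof of Theorem 3.1

By Lemma A.4, it suffices to find $u$ and $\beta$ such that (10) holds for every stable step and $\Lambda(u)/\beta$ is large. Note that (4) implies $w^\top Bw\ge0$ for all $w$.

**Part (ii).** The projection $Q=I_n\otimes\mathbf 1_p\mathbf 1_p^\top/p$ commutes with every $\Pi$ and every $S\otimes I_p$, hence with $B$. So $w^\top Bw$ is the sum of the values of this form at $Qw$ and at $w-Qw$. In particular, $(Qw)^\top B(Qw)\le w^\top Bw$.

Take $f=x_i/L$ and $u=Qf$ from Lemma A.3. Then
$$(u^\top Bw)^2=(f^\top BQw)^2\le\|f\|_{K^{-1}}^2\|BQw\|_K^2\le\gamma\|f\|_{K^{-1}}^2\,w^\top Bw.$$
Thus $\beta\lesssim N$ by Lemma A.1(b). Lemmas A.3 and A.1(d) give $\Lambda(u)\gtrsim L^{\alpha-2}NP$. Therefore
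$$\Lambda(u)/\beta\gtrsim L^{\alpha-2}P=L^\alpha/(ML).$$

**Part (i).** For every matching, $BE=ES$. Applying (4) to $Ez$ and using Lemma A.1(e) gives $\|Sz\|^2\lesssim M^\alpha z^\top Sz$. Summing this over the $p$ matched tuples of $w$ gives $\|Bw\|^2\lesssim M^\alpha w^\top Bw$.

Let $u$ be a unit eigenvector for $\lambda_{\min}(K)$. Then (10) holds with $\beta\lesssim M^\alpha$, while $\Lambda(u)\asymp L^\alpha$. So $\Lambda(u)/\beta\gtrsim L^\alpha/M^\alpha$.

This is $\gtrsim T_*$ if $G=M^\alpha$ or $M<M_0$. Otherwise $G=ML<M^\alpha$, which forces $\alpha>2$, and part (ii) applies with $R=1$. In all cases we have a pair with
$$\Lambda(u)/\beta\gtrsim T_*.\tag{12}$$
∎

### A.4 Proof of Theorem 3.2

The definition of $G$ gives
$$M^2\le G\le M^\alpha,\qquad GP\le L^2,\qquad G/P\le M^2.$$
Let $u^{(a)}=(u_{Pj+a})_j$ be the coarse array with offset $a$, and let $u_j$ be the restriction of $u$ to patch $j$.

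**Step 1: the matrix.** Every principal submatrix of $\Gamma_L$ on a set $X_e+a$ equals $\Gamma_M/p$. Hence $K_e\asymp\Gamma_M$, and Lemma A.1(a) applies to $K_e$ with $M$ in place of $L$.

By (6), $p\|u^{(a)}\|_{\Gamma_M^{-1}}^2\le\|u\|_{\Gamma_L^{-1}}^2$. Average over $a$ and use $S\preceq K_e^{-1}$ to obtain
$$\|u\|_{S\otimes I}^2\lesssim\|u\|_{K^{-1}}^2.\tag{13}$$

Define a symmetric matrix $Y$ on coarse arrays by $z^\top Yz=\|z\|^2+M^2\|Dz\|^2+G\|D^kz\|^2$. Then $Y\lesssim K_e^{-1}$ and $Y\lesssim GI$. So $S^{-1}\preceq K_e+G^{-1}I\lesssim Y^{-1}$, which gives
$$Y\lesssim S\preceq GI,\qquad S_{jj}\gtrsim G\quad\text{for all }j.\tag{14}$$
For the diagonal bound, if $M>k$ then every coarse point occurs in some $k$-th difference, so $Y_{jj}\ge G$. If $M\le k$, then $G\lesssim1\le Y_{jj}$.

**Step 2: the random step.** Let $V(u)$ be the sum of $\mathcal V(w)$ over the restrictions $w$ of $u$ to all axis-parallel lines of all patches. Set
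$$\mathcal F(u)=\|u\|_{S\otimes I}^2+GV(u),\qquad A=\Pi^\top(S\otimes I)\Pi.$$
By construction, $\|\Pi u-u\|^2\le V(u)$ for every draw, and $\mathbb E\|\Pi u-u\|^2=V(u)/(4d+1)$. The triangle inequality and $S\preceq GI$ give
$$u^\top Au\le2\mathcal F(u).\tag{15}$$

Distinct patches are permuted independently, so
$$\mathbb E\,u^\top Au=\|\mathbb E\Pi u\|_{S\otimes I}^2+\sum_jS_{jj}\,\mathbb E\|\Pi_ju_j-\mathbb E\Pi_ju_j\|^2.\tag{16}$$
With an independent copy $\Pi_j'$, the $j$-th variance is $\frac12\mathbb E\|\Pi_ju_j-\Pi'_ju_j\|^2$. The copy is the identity with probability at least $1/(4d+1)$, so this variance is $\gtrsim\mathbb E\|\Pi_ju_j-u_j\|^2$. By (14), $GV(u)\lesssim\mathbb E\,u^\top Au$.

Also $\|u\|_{S\otimes I}^2\le2u^\top Au+2GV(u)$ for every draw. Taking expectations, we conclude that
$$\mathcal F(u)\lesssim\mathbb E\,u^\top Au.\tag{17}$$

**Step 3: stability.** Lemma A.5 gives $GV(u)\le9GP\|Du\|^2\le9L^2\|Du\|^2$. With (13) and Lemma A.1(a), this shows $\mathcal F(u)\lesssim\|u\|_{K^{-1}}^2$. By (15), a constant $\eta$ ensures $0\preceq\eta A\preceq K^{-1}$ for every draw. Every step is thus stable with $\gamma=1$.

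**Step 4: progress.** The squared differences along edges inside patches sum to at most $V(u)$. An edge between patches joins the end of a line $w$ to the start of its continuation $w'$ in the next patch, and
$$w'_0-w_{P-1}=(w'_0-\bar w')+(\bar w'-\bar w)+(\bar w-w_{P-1}).$$
Lemma A.5 bounds the outer terms. The middle term satisfies $(\bar w'-\bar w)^2\le P^{-1}\|w'-w\|^2$. Summing over all such edges gives
$$\|Du\|^2\lesssim V(u)+P^{-1}\sum_a\|Du^{(a)}\|^2.$$
Multiply by $G$, and use $G/P\le M^2$, (14), $G\le L^2$ and Lemma A.1(a):
$$\mathcal F(u)\gtrsim\|u\|^2+G\|Du\|^2\ge GL^{-2}\|u\|_*^2\gtrsim T_*^{-1}\|u\|_{K^{-1}}^2.\tag{18}$$

Now take conditional expectations in (11) with $\gamma=1$, and apply (17) and (18). This gives the contraction. The Euclidean bound follows because $K$ has condition number $O(L^\alpha)$. ∎

### A.5 Proof of Theorem 3.3

**Lower bound.** Let $\bar B=\mathbb EB_t$. Take the pair in (12). Setting $w=u$ in (10) gives $u^\top Bu\le\beta$ for every stable step. Hence the smallest eigenvalue of $K\bar B$ satisfies
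$$0\le\lambda\le\beta/\|u\|_{K^{-1}}^2\lesssim1/T_*.$$
Let $r_0$ be a corresponding eigenvector. Since $B_s$ is independent of $r_s$, we have $\mathbb Er_t=a_tr_0$, where $a_0=1$ and $a_{t+1}=a_t-\lambda\sum_{s\le t}h_{t,s}a_s$.

If $|a_s|\le2$ for all $s<t$, then $|a_t-1|\le2\lambda t(t+1)\le4\lambda t^2$. By induction, $a_t>\frac12$ as long as $8\lambda t^2<1$. Jensen's inequality gives the claim in any norm.

**Upper bound.** Put $Z_t=K^{1/2}B_tK^{1/2}$ and $\bar Z=\mathbb EZ_t$. Step 3 above, (15), (17) and (18) give
$$0\preceq Z_t\preceq I,\qquad Z_t\preceq\nu\bar Z,\qquad\bar Z\succeq\rho I,$$
with $1\le\nu\lesssim1$ and $\rho\asymp1/T_*$. In particular, $Z_t\bar Z^{-1}Z_t\preceq\nu Z_t$. The rest is the standard analysis of accelerated stochastic methods (Tu et al., 2017; Gower et al., 2018; Jain et al., 2018), included for completeness.

Let $\tau=\sqrt{\rho/\nu}\le1$ and $v_0=z_0=K^{-1/2}r_0$. Define
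$$y_t=\frac{v_t+\tau z_t}{1+\tau},\qquad v_{t+1}=y_t-Z_ty_t,\qquad z_{t+1}=w_t-\frac\tau\rho Z_ty_t,$$
where $w_t=(1-\tau)z_t+\tau y_t$. With $\mu=(1-\tau)/(1+\tau)$, we have
$$z_{t+1}-v_{t+1}=\mu(z_t-v_t)-(\tau/\rho-1)Z_ty_t.$$
Hence $r_t=K^{1/2}y_t$ obeys (5) with the weights
$$h_{t,s}=\mathbf 1\{s=t\}+\frac{1/\nu-\tau}{1+\tau}\,\mu^{t-s},$$
which satisfy $|h_{t,s}|\le2$. Conditionally on the past,
$$\begin{aligned}\mathbb E\|v_{t+1}\|^2&\le\|y_t\|^2-y_t^\top\bar Zy_t,\\ \rho\,\mathbb E\|z_{t+1}\|_{\bar Z^{-1}}^2&\le(1-\tau)\rho\|z_t\|_{\bar Z^{-1}}^2+\tau\|y_t\|^2-2\tau w_t^\top y_t+y_t^\top\bar Zy_t.\end{aligned}$$
The second line uses convexity of the squared norm and $\rho\bar Z^{-1}\preceq I$.

Add the two lines, and use $\tau w_t=y_t-(1-\tau)v_t$ and $2v_t^\top y_t-\|y_t\|^2\le\|v_t\|^2$. This shows that $\Psi_t=\|v_t\|^2+\rho\|z_t\|_{\bar Z^{-1}}^2$ contracts in expectation by the factor $1-\tau$. Finally, $\|y_t\|^2\le2\Psi_t$ and $\Psi_0\le2\|y_0\|^2$. ∎

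### A.6 Proof of Proposition 3.4

We may assume $L\ge2k$, since $T\ge1$. Let $u$ be the indicator of a set with exactly one pixel in each patch. Then $\|u\|^2=n$ and $\|Du\|^2\ge n$. Lemma A.2 with $b=2$ and Lemma A.1(a) give $\|u\|_{K^{-1}}^2\gtrsim L^\alpha n$. Since $\|K^{-1}u\|\ge\|u\|_{K^{-1}}^2/\|u\|$, we obtain $\Lambda(u)\gtrsim L^\alpha n$.

**Part (i).** Order each patch according to the fixed matching, so that $B=S\otimes I_p$. Let $u$ indicate the first matched tuple. Given $w$, let $z$ be its restriction to that tuple and put $w'=z\otimes\mathbf 1_p$. Then
$$\mathbf 1^\top Bw'=p\,u^\top Bw,\qquad w'^\top Bw'=p\,z^\top Sz\le p\,w^\top Bw.$$
By (4), $(\mathbf 1^\top Bw')^2\le\gamma\|\mathbf 1\|_{K^{-1}}^2\,w'^\top Bw'$. So (10) holds with $\beta\lesssim N/p=n$, and Lemma A.4 gives $T\gtrsim L^\alpha$.

**Part (ii).** A symmetric stable step satisfies $0\preceq B_t\preceq\gamma K^{-1}$. Write $\mathbb E_t$ for expectation given the past and $S_t$. For a uniform matching, (16) becomes
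$$\mathbb E_t\,w^\top B_tw=\|Qw\|_{S_t\otimes I}^2+\sum_j(S_t)_{jj}\|(w-Qw)_j\|^2.$$
For $w=x_1/L$, the left side is $O(N)$, and each norm in the sum has square $p(P^2-1)/(12L^2)\asymp p/M^2$. Hence $\operatorname{tr}S_t\lesssim nM^2$.

Now take $w=u$, for which $Qu=\mathbf 1/p$. Then
$$\mathbb E_t\,u^\top B_tu\lesssim N/p^2+\operatorname{tr}S_t\lesssim nM^2.$$
By Cauchy–Schwarz, (10) holds with $\beta_t=u^\top B_tu$. The event $\{T>t\}$ is determined by the past. So either $\mathbb ET=\infty$, or Lemma A.4 gives
$$L^\alpha n\lesssim\mathbb E\sum_{t<T}\beta_t\lesssim nM^2\,\mathbb ET.\qquad∎$$
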